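# Optimal Density Aggregation with Unbounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex aggregation asks for a density estimate that is nearly as good as the best mixture of $k$ given densities. For dictionaries with unbounded likelihood ratios, the optimal Kullback–Leibler rate was recently found under the assumption that the data come from a mixture. We remove this assumption, and we determine the optimal rates for all Rényi orders up to the $\chi^2$ divergence. For every dictionary, a posterior mean has expected $\chi^2$ risk at most $(k-1)/(n+1)$ from $n$ samples. With probability $1-\delta$, a polynomial-time estimator has excess log loss $O((k+\log k\log(1/\delta))/n)$ under an arbitrary data distribution. The optimal high-probability $\chi^2$ rate is $k\log(1/\delta)/n$ for estimators that output a mixture, and $(k+\sqrt k\log(1/\delta))/n$ for unrestricted estimators.

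## 1 Introduction

In convex aggregation of densities, a learner holds a dictionary $p_1,\dots,p_k$ and observes $n$ independent samples from an unknown distribution. It must output a density that performs almost as well as the best mixture of the dictionary elements. Analyses of this problem usually assume that the ratios $p_i/p_j$ are bounded. That assumption fails for Gaussians with different means, and it fails whenever the supports differ.

Point masses form the best understood dictionary with unbounded ratios. There the task is to estimate a distribution on $k$ symbols, and adding a constant to each count gives the rate $k/n$. The analysis works symbol by symbol. It does not carry over to overlapping components, where the learner cannot tell which component produced a sample and the weights may be unidentifiable.

**Why go beyond relative entropy?** The Kullback–Leibler (KL) divergence charges only logarithmically for underestimating the true density $p$. If the estimate $q$ is later used as an importance sampling proposal, the relevant cost is the variance of the weight $p/q$, which equals $\chi^2(p\|q)$. A small KL divergence does not even make this variance finite.

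We therefore study the following problem: what are the optimal rates of aggregation over an arbitrary dictionary, for divergences from KL to $\chi^2$, and do they survive when the data do not come from a mixture? With $L=\log(2/\delta)$, we:

- prove the expected $\chi^2$ bound $(k-1)/(n+1)$ for every dictionary, and the same bound on the excess log loss for every data distribution,
- give a deterministic polynomial-time estimator of the mixture weights with high-probability rates $(k+L\log k)/n$ in KL and $kL/n$ in $\chi^2$, in a form that allows misspecification,
- improve the $\chi^2$ rate to $(k+\sqrt kL)/n$ in the well-specified case, by leaving the class of mixtures,
- extend these bounds to all intermediate Rényi orders and prove matching lower bounds.

**Related Work:** Averaging sequential Bayes predictors is a classical way to control KL risk without bounded ratios (Yang & Barron, 1999; Catoni, 2004). Applied to the universal portfolio (Cover, 1991; Cover & Ordentlich, 1996), it gives expected excess log loss $O(k\log(2+n/k)/n)$. To our knowledge, this was the best bound for arbitrary dictionaries and data distributions. Dalalyan & Sebbar (2018) analyze maximum likelihood under boundedness conditions.

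For point masses, Kamath et al. (2015) show that the minimax expected $\chi^2$ risk is $(1+o(1))(k-1)/n$ for fixed $k$. High-probability rates in this case are due to Mourtada (2025) for KL and Louati (2025) for $\chi^2$. From Mourtada we borrow the use of smoothing that grows with $L/k$, and the hard instance behind our deviation lower bounds.

The closest work is that of Compton et al. (2026). For an arbitrary dictionary and data drawn from a mixture, they obtain the KL rates $k/n$ in expectation and $(k+L\log k)/n$ with high probability. Their construction uses covers of size exponential in $k$ that dominate the true density up to a constant factor. We also use domination to control the tail of the loss, but we obtain it without covers. Our results recover their mixture rates and extend them to misspecified data, stronger divergences and efficient estimators.

## 2 Problem Setup

Let $p_1,\dots,p_k$ be probability densities with respect to a measure $\mu$, where $k\ge2$. Write $p(x)=(p_1(x),\dots,p_k(x))$, and let $p_w=w^\top p$ for $w$ in the probability simplex $\Delta_k$. The learner observes $X_1,\dots,X_n$ drawn i.i.d. from $P$, where $n\ge2$. We write $\mathbb E$ for expectation over the sample and $\mathbb E_X$ for expectation over a fresh $X\sim P$.

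An estimator maps the sample to a density. It is *proper* if its output is always a mixture. The problem is *well specified* if $P$ has density $p_w$ for some $w\in\Delta_k$.

**Assumption 1** We have $p(X)\ne0$ almost surely.

Without this assumption, every mixture assigns density zero to a set of positive probability. We remove the points with $p(x)=0$ from the sample space.

Let $u$ be the uniform weight vector. The function $w\mapsto\mathbb E_X\log(p_w/p_u)$ vanishes at $u$, and its integrand is at most $\log k$. By Fatou's lemma it is upper semicontinuous, so it has a maximizer $w_*$. Put $p_*=p_{w_*}$. Then $p_*(X)>0$ almost surely, and in the well-specified case $p_*$ is the true density. We will use the optimality condition (Bell & Cover, 1980)

$$\mathbb E_X\,[p_w/p_*]\le1\qquad\text{for all }w\in\Delta_k. \tag{1}$$

It follows from $s^{-1}\mathbb E_X\log(1+s(p_w/p_*-1))\le0$ by monotone convergence as $s\downarrow0$.

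For $\alpha\in[1,2]$, define the risk of a density $q$ by

$$\mathcal E_\alpha(q)=\mathbb E_X\,\ell_\alpha\!\left(\frac{p_*(X)}{q(X)}\right),\qquad \ell_\alpha(y)=\int_1^y s^{\alpha-2}\,ds .$$

Since $\ell_1(y)=\log y$, the risk $\mathcal E_1$ is the excess log loss over the best mixture. In the well-specified case, $\mathcal E_1(q)=\mathrm{KL}(p_*\|q)$ and $\mathcal E_2(q)=\chi^2(p_*\|q)$. The Rényi divergence of order $\alpha>1$ is then $(\alpha-1)^{-1}\log(1+(\alpha-1)\mathcal E_\alpha)$, which is within a factor of two of $\mathcal E_\alpha$ when $\mathcal E_\alpha\le1$.

The function $\ell_\alpha(y)$ is nondecreasing in both $y$ and $\alpha$, and it satisfies

$$1-1/y\le\ell_\alpha(y)\le y-1,\qquad \ell_\alpha(ay)=\ell_\alpha(a)+a^{\alpha-1}\ell_\alpha(y). \tag{2}$$

By (1) and (2), every mixture has nonnegative risk. Throughout, $\delta\in(0,1)$, $L=\log(2/\delta)$, and $O(\cdot)$ hides only universal constants.

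## 3 In-Expectation Setting

We begin with the expected risk. The estimator is the posterior mean under a symmetric Dirichlet prior, shown in Algorithm 1. For $\lambda=1$, it is the last iterate of Cover's universal portfolio.

> **Algorithm 1** Posterior mean
>
> **Input:** nonzero vectors $a_1,\dots,a_t\in\mathbb R_+^k$, parameter $\lambda\ge1$.
> 1. Set $F(v)=\prod_{j=1}^k v(j)^{\lambda-1}\prod_{i=1}^t v^\top a_i$.
> 2. Return $\hat w=\int_{\Delta_k}vF(v)\,dv\,\big/\int_{\Delta_k}F(v)\,dv$.

The output has positive coordinates and does not depend on the order of the inputs. Let $\hat w^{-i}$ be the output when $a_i$ is omitted. Our analysis rests on the following deterministic inequality.

**Lemma 1.** *For every $t\ge1$ and $w\in\Delta_k$,*

$$\sum_{i=1}^t\frac{w^\top a_i}{(\hat w^{-i})^\top a_i}+(\lambda-1)\sum_{j=1}^k\frac{w(j)}{\hat w(j)}\le t+\lambda k-1 .$$

*Proof.* Regard $F$ as a function on the orthant, where it is homogeneous of degree $r=t+(\lambda-1)k$. Integrating by parts in coordinate $j$ gives

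$$\int_{\mathbb R_+^k}\partial_jF(v)\,e^{-\|v\|_1}dv\le\int_{\mathbb R_+^k}F(v)\,e^{-\|v\|_1}dv ,$$

because the boundary term at $v(j)=0$ is nonpositive. If $G\ge0$ is homogeneous of degree $s\ge0$, radial integration gives $\int_{\mathbb R_+^k}Ge^{-\|v\|_1}=\Gamma(s+k)\int_{\Delta_k}G$. Since $\partial_jF$ has degree $r-1$, we obtain

$$\int_{\Delta_k}w^\top\nabla F\le(r+k-1)\int_{\Delta_k}F=(t+\lambda k-1)\int_{\Delta_k}F .$$

Let $F_{-i}(v)=F(v)/v^\top a_i$. The product rule gives

$$w^\top\nabla F=\sum_i(w^\top a_i)F_{-i}+(\lambda-1)\sum_j w(j)\frac{F}{v(j)} .$$

Integrate over $\Delta_k$ and divide by $\int F$. By definition, $\int F_{-i}/\int F=1/((\hat w^{-i})^\top a_i)$. By Jensen's inequality, $\int(F/v(j))/\int F\ge1/\hat w(j)$. The claim follows. ∎

Write $\hat w_t$ for the output of Algorithm 1 on $p(X_1),\dots,p(X_t)$. Exchangeability turns Lemma 1 into a risk bound, as in the standard analysis of the add-one rule (Catoni, 2004; Mourtada & Gaïffas, 2022).

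**Theorem 2.** *Let $\lambda=1$. For every dictionary and every $P$,*

$$\mathbb E\,\mathcal E_2(p_{\hat w_n})\le\frac{k-1}{n+1},\qquad \mathbb E\,\mathcal E_1(p_{\hat w_n})\le\log\Big(1+\frac{k-1}{n+1}\Big).$$

*Proof.* Apply Lemma 1 with $w=w_*$ to $n+1$ independent samples. The $n+1$ terms of the first sum have the same distribution, so

$$\mathbb E\,\frac{p_*(X_{n+1})}{p_{\hat w_n}(X_{n+1})}\le\frac{n+k}{n+1}.$$

This is the first claim. The second follows from Jensen's inequality. ∎

The first bound also holds for all $\alpha\in[1,2]$ by monotonicity. At $\alpha=2$, its leading constant is optimal by the result of Kamath et al. (2015) quoted above.

## 4 The High-Probability Setting

To control deviations, Algorithm 2 strengthens the prior and averages the second half of the posterior means.

> **Algorithm 2** Suffix average
>
> **Input:** sample $X_1,\dots,X_n$, confidence level $\delta$.
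> 1. Set $\lambda=2+L/k$ and $m=\lfloor n/2\rfloor$.
> 2. Compute $\bar w=\frac1{n-m}\sum_{t=m}^{n-1}\hat w_t$.
> 3. Return $\bar p=p_{\bar w}$.

We track two quantities. For $\eta\in(0,1/2]$ and $z>0$, let

$$g_\eta(z)=\frac{1-z}{\eta+(1-\eta)z}=(1-z)+\psi_\eta(z),\qquad \psi_\eta(z)=\frac{(1-\eta)(1-z)^2}{\eta+(1-\eta)z}.$$

For $w\in\Delta_k$ with positive coordinates, define

$$D_\eta(w)=\mathbb E_X\,g_\eta(p_w/p_*),\qquad S(w)=\sum_{j=1}^k\frac{w_*(j)}{w(j)} .$$

The first is a version of $\mathcal E_2$ in which the likelihood ratio is softly capped at $1/\eta$. The second bounds the largest likelihood ratio, since $p_*\le S(w)p_w$. Both are convex in $w$, and $D_\eta\ge0$ by (1).

The next lemma bounds both quantities at once. Pairing a backward and a forward martingale over a suffix is an idea of Aden-Ali et al. (2023), who used it for bounded losses. Mixing the predictor with the comparator inside the loss is related to the shifted losses of van der Hoeven et al. (2023).

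**Lemma 3.** *For every $\eta\in(0,1/2]$,*

$$\mathbb E\exp\Big(\frac{\eta}{32}\big(nD_\eta(\bar w)+\lambda S(\bar w)\big)\Big)\le e^{\eta\lambda k}.$$

*Proof.* For $m\le t\le n$, put

$$R_t=\frac{p_*(X_t)}{p_{\hat w_{t-1}}(X_t)},\qquad Y_t=1-\eta+\eta R_t,\qquad b_t=\frac{\lambda k-(\lambda-1)S(\hat w_t)}{t}.$$

*Backward step.* Let $\mathcal G_t$ be generated by the multiset $\{p(X_1),\dots,p(X_t)\}$ and by $p(X_{t+1}),\dots,p(X_n)$. Given $\mathcal G_t$, the first $t$ vectors are in uniformly random order. Lemma 1 therefore gives $\mathbb E[R_t\mid\mathcal G_t]\le1+b_t$. As $b_t$ is $\mathcal G_t$-measurable,

$$\mathbb E[Y_te^{-\eta b_t}\mid\mathcal G_t]\le(1+\eta b_t)e^{-\eta b_t}\le1 .$$

For $s>t$, both $Y_s$ and $b_s$ are $\mathcal G_t$-measurable. Conditioning successively on $\mathcal G_m,\dots,\mathcal G_n$ shows that

$$U=\prod_{t=m}^nY_te^{-\eta b_t}\quad\text{satisfies}\quad\mathbb EU\le1 .$$

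*Forward step.* We have $1/Y_t=1-\eta g_\eta(1/R_t)$. Thus $\mathbb E[1/Y_t\mid X_1,\dots,X_{t-1}]=1-\eta D_\eta(\hat w_{t-1})$, and

$$V=\prod_{t=m}^nY_t^{-1}e^{\eta D_\eta(\hat w_{t-1})}\quad\text{satisfies}\quad\mathbb EV\le1 .$$

*Combining the steps.* By Cauchy–Schwarz, $\mathbb E\sqrt{UV}\le1$. The factors $Y_t$ cancel in $UV$. We have $n-m\ge n/2$, $\lambda-1\ge\lambda/2$ and $\sum_{t=m}^n1/t\le2$. Since $D_\eta$ and $S$ are nonnegative and convex,

$$\log\sqrt{UV}=\frac\eta2\sum_{t=m}^n\big(D_\eta(\hat w_{t-1})-b_t\big)\ge\eta\Big(\frac n4D_\eta(\bar w)+\frac\lambda8S(\bar w)-\lambda k\Big).$$

This proves the claim with $8$ in place of $32$. The slack will be used in Section 6. ∎

Let $\nu$ be a distribution on $(0,1/2]$ with $I=\int\eta^{-1}d\nu<\infty$. Set $W_\eta=(nD_\eta(\bar w)+\lambda S(\bar w))/32-\lambda k$. Jensen's inequality for the probability measure $d\nu/(\eta I)$, together with Lemma 3, gives

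$$\mathbb E\exp\Big(\frac1I\int W_\eta\,d\nu\Big)\le\int\mathbb E\,e^{\eta W_\eta}\,\frac{d\nu}{\eta I}\le1 .$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$n\int D_\eta(\bar w)\,d\nu+\lambda S(\bar w)\le32(\lambda k+LI). \tag{3}$$

A suitable $\nu$ now bounds the risk of any order, once the likelihood ratio is truncated.

**Lemma 4.** *Let $\alpha\in[1,2]$ and $B\ge4$. With probability at least $1-\delta/2$,*

$$\mathbb E_X\,\ell_\alpha\big(\min\{B,\,p_*/\bar p\}\big)\le\varepsilon_\alpha(B):=\frac{256}{n}\Big(2k+L\big(3+\ell_\alpha(B)\big)\Big).$$

*Proof sketch.* We give $1/\eta$ the tail $y^{\alpha-2}$, clipped to $[2,B]$. The truncated risk is then at most $8\int D_\eta(\bar w)\,d\nu$, and $I\le2+\ell_\alpha(B)$. The full proof is in Appendix A.

The truncation level multiplies $L$ but not $k$. It remains to find a level at which the truncation has no effect, and the bound on $S$ supplies one.

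**Theorem 5.** *For every dictionary, every $P$ and every $\alpha\in[1,2]$, the output of Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$\mathcal E_\alpha(\bar p)\le\varepsilon_\alpha(96k)=O\Big(\frac{k+L\,\ell_\alpha(k)}{n}\Big).$$

*Proof.* Apply (3) with $\nu$ the point mass at $1/2$. With probability at least $1-\delta/2$, we get $S(\bar w)\le32(k+2L/\lambda)\le96k$, and hence $p_*/\bar p\le96k$. Intersect this event with that of Lemma 4 for $B=96k$. Finally, (2) gives $\ell_\alpha(96k)\le95+96\,\ell_\alpha(k)$, and $\ell_\alpha(k)\ge\log2$. ∎

## 5 The Improper Setting

At $\alpha=2$, Theorem 5 has the deviation term $kL/n$. Section 7 shows that no proper estimator avoids it. In this section we assume that the problem is well specified, and we lower the largest likelihood ratio by adding a small amount of mass to $\bar p$. The mass is placed by a variant of the change of density of Lewis (1978), anchored at $\bar p$.

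Let $\phi=(\phi_1,\dots,\phi_d)$, with $d\le k$, be a basis for the span of the dictionary in $L^1(\mu)$. For a positive semidefinite matrix $M$, let $q_M=(\bar p^2+\phi^\top M\phi)^{1/2}$. Given $\gamma>0$, consider the problem

$$\max_{M\succeq0}\ \det M\qquad\text{subject to}\qquad\int q_M\,d\mu\le1+\gamma . \tag{4}$$

**Lemma 6.** *Problem (4) has a solution $M$. The function $q=q_M$ satisfies $q\ge\bar p$ and $\int q\,d\mu=1+\gamma$. For every $f$ in the span of the dictionary,*

$$\Big\|\frac fq\Big\|_\infty^2\le\frac k\gamma\int\frac{f^2}{q}\,d\mu<\infty .$$

*Proof sketch.* At the optimum, $M^{-1}$ is a multiple of $\int\phi\phi^\top/q$. Taking traces bounds the multiple by $k/\gamma$, and Cauchy–Schwarz finishes the argument. The full proof is in Appendix B.

> **Algorithm 3** Smoothed suffix average
>
> **Input:** sample $X_1,\dots,X_n$, confidence level $\delta$, order $\alpha$.
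> 1. Compute $\bar p$ and $\lambda$ by Algorithm 2.
> 2. Set $\beta=k^{1/\alpha}$, $\epsilon=32(\lambda k+2\beta L)/n$ and $\gamma=k\epsilon/\beta^2$.
> 3. Solve (4) and return $\hat q=q_M/(1+\gamma)$.

Lemma 6 bounds the largest ratio in terms of a second moment. That second moment is in turn bounded in terms of the largest ratio and $D_\eta$. Combining the two bounds gives the next theorem.

**Theorem 7.** *Suppose that the problem is well specified. Let $\alpha\in[1,2]$ and*

$$\tau=\frac{k+L\,\ell_\alpha(k^{1/\alpha})}{n}\le1 .$$

*With probability at least $1-\delta$, Algorithm 3 achieves $\mathcal E_\alpha(\hat q)=O(\tau)$. In particular, for $\alpha=2$,*

$$\chi^2(p_*\|\hat q)=O\Big(\frac{k+\sqrt k\,L}{n}\Big).$$

*Proof.* Set $\eta=1/(2\beta)$. By (3), $D_\eta(\bar w)\le\epsilon$ with probability at least $1-\delta/2$. We work on this event and on the event of Lemma 4 with $B=4\beta$.

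Let $f=p_*-\bar p$. Since $p_*=(\bar p+\eta f)+(1-\eta)f$ and $\int f\,d\mu=0$,

$$D_\eta(\bar w)=\int\frac{p_*f}{\bar p+\eta f}\,d\mu=(1-\eta)\int\frac{f^2}{\bar p+\eta f}\,d\mu .$$

Let $b=\|f/q\|_\infty$, which is finite. Then $\bar p+\eta f\le(1+\eta b)q$, so $\int f^2/q\,d\mu\le2(1+\eta b)\epsilon$. Lemma 6 and $\gamma=4k\epsilon\eta^2$ now give

$$(\eta b)^2\le\tfrac12(1+\eta b).$$

Hence $\eta b\le1$, and $p_*=\bar p+f\le(1+2\beta)q\le4\beta q$. Since also $q\ge\bar p$, we have $p_*/q\le\min\{4\beta,p_*/\bar p\}$. By (2) and Lemma 4,

$$\mathcal E_\alpha(\hat q)=\ell_\alpha(1+\gamma)+(1+\gamma)^{\alpha-1}\mathbb E_X\,\ell_\alpha(p_*/q)\le\gamma+(1+\gamma)\,\varepsilon_\alpha(4\beta).$$

We have $\ell_\alpha(4\beta)\le3+4\ell_\alpha(\beta)$ and $\ell_\alpha(\beta)\ge\frac12\log2$, so $\varepsilon_\alpha(4\beta)=O(\tau)$. Moreover, $\beta^2\ge k$ and $k/\beta=\beta^{\alpha-1}\le1+\ell_\alpha(\beta)$. Thus

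$$\gamma\le\frac{32}{n}\Big(2k+L+2L\big(1+\ell_\alpha(\beta)\big)\Big)=O(\tau).$$

The claim follows because $\tau\le1$. ∎

## 6 Efficient Implementation

Algorithm 1 requires integration over the simplex. At the price of a constant factor, it can be replaced by the penalized maximum likelihood estimator

$$\tilde w=\arg\max_{v\in\Delta_k}\ \sum_{i=1}^t\log v^\top a_i+\lambda\sum_{j=1}^k\log v(j),\qquad\lambda\ge2 . \tag{5}$$

Define $\tilde w^{-i}$ and $\tilde w_t$ as before. This estimator satisfies a version of Lemma 1 in which large ratios are discounted by the function $\varphi(y)=\min\{y,1+y/2\}$.

**Lemma 8.** *For every $t\ge1$ and $w\in\Delta_k$,*

$$\sum_{i=1}^t\varphi\Big(\frac{w^\top a_i}{(\tilde w^{-i})^\top a_i}\Big)+(\lambda-1)\sum_{j=1}^k\frac{w(j)}{\tilde w(j)}\le t+(\lambda+5)k .$$

*Proof sketch.* The optimality condition of (5) gives an identity of this form for the in-sample likelihoods. Removing a sample changes its own likelihood by a relative amount bounded by a multiple of its leverage score, and these scores sum to at most $k$. Koren & Levy (2015) use a stability argument of this type for exp-concave losses. The full proof is in Appendix C.

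**Theorem 9.** *For $\lambda=2$, every dictionary and every $P$, we have $\mathbb E\,\mathcal E_2(p_{\tilde w_n})\le16k/(n+1)$. Moreover, Theorems 5 and 7 remain valid if Algorithm 2 uses $\tilde w_t$ in place of $\hat w_t$.*

The proof is also in Appendix C.

The negative of the objective in (5) is self-concordant, and the uniform weights are within $t\log k$ of the optimal value. Damped Newton iterations therefore reach a point $w'$ with objective error $(n+1)^{-2}$ in $O(n\log k)$ steps (Boyd & Vandenberghe, 2004, Section 9.6). Each step takes $O(nk^2+k^3)$ arithmetic operations.

This accuracy is sufficient. With $r_j=w'(j)/\tilde w(j)$, concavity and the optimality of $\tilde w$ show that the objective error is at least $\lambda\sum_j(r_j-1-\log r_j)\ge\sum_j(1-r_j)_+^2$. Hence $\tilde w\le(1+1/n)w'$ coordinatewise, and this inequality is preserved by averaging. By (2), a risk of $\mathcal E_\alpha$ becomes at most $(1+1/n)\mathcal E_\alpha+1/n$. The rate of Theorem 5 is thus attained deterministically with polynomially many arithmetic operations on the values $p_j(X_i)$. Algorithm 3 additionally needs integrals with respect to $\mu$.

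## 7 Lower Bounds

Theorems 5 and 7 are optimal up to universal constants, already for well-specified problems on finite sample spaces.

**Theorem 10.** *There is a universal constant $c>0$ such that the following statements hold for $\alpha\in[1,2]$, $\delta\le1/8$ and $n\ge\max\{k,L\}$.*

1. *There is a dictionary for which every proper estimator has, under some well-specified $P$, risk $\mathcal E_\alpha\ge c\,(k+L\,\ell_\alpha(k))/n$ with probability greater than $\delta$.*
2. *There is a dictionary for which every estimator has, under some well-specified $P$, risk $\mathcal E_\alpha\ge c\,(k+L\,\ell_\alpha(k^{1/\alpha}))/n$ with probability greater than $\delta$.*

*Proof sketch.* The term $k/n$ comes from Assouad's method for point masses. For the deviation terms, each component places mass of order $L/n$ on a symbol of its own and the rest on a common symbol. With probability greater than $\delta$, the learner sees only the common symbol and must hedge over all $k$ components. The full proof is in Appendix D.

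The same construction shows that, for $\alpha>2$, every proper estimator has worst-case expected risk at least $\ell_\alpha(k)/(4n)$. This grows like $k^{\alpha-1}/n$. Thus $\chi^2$ is the highest Rényi order at which a mixture can attain the rate $k/n$.

## 8 Conclusion

We determined the optimal rates for convex aggregation of arbitrary densities, for all Rényi orders between KL and $\chi^2$. The upper bounds follow from a leave-one-out inequality that controls both the prediction error and the largest likelihood ratio. For proper estimators, the optimal rates hold under misspecification and are attained in polynomial time. At high confidence, improper estimators improve the $\chi^2$ rate by a factor of up to $\sqrt k$. Their optimal rate for orders above two remains open.

## A High-Probability Setting Proofs

*Proof of Lemma 4.* Let $\xi\in[1,\infty]$ be an auxiliary random variable with $\Pr(\xi>y)=y^{\alpha-2}$ for $y\ge1$. For $\alpha=2$, this means $\xi=\infty$. Integrating the tail gives

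$$\mathbb E_\xi\min\{\xi,y\}=1+\ell_\alpha(y)\qquad(y\ge1).$$

Let $\nu$ be the law of $\eta=1/\max\{2,\min\{\xi,B\}\}$. Since $1/\eta\le1+\min\{\xi,B\}$, we have $I\le2+\ell_\alpha(B)$. We claim that for every $z>0$,

$$\ell_\alpha(\min\{B,1/z\})\le(1-z)+8\int\psi_\eta(z)\,d\nu . \tag{6}$$

If $z\ge1/4$, the left side is at most

$$\frac1z-1=(1-z)+\frac{(1-z)^2}{z}\le(1-z)+5\,\frac{(1-z)^2}{1+z}=(1-z)+5\psi_{1/2}(z).$$

This implies (6), because $\psi_\eta(z)$ is nonnegative and nonincreasing in $\eta$.

If $z<1/4$, then

$$\psi_\eta(z)\ge\frac{\frac12\cdot\frac9{16}}{2\max\{\eta,z\}}\ge\frac18\min\{\xi,B,1/z\}.$$

Averaging over $\xi$ gives $8\int\psi_\eta(z)\,d\nu\ge1+\ell_\alpha(\min\{B,1/z\})$, which again implies (6).

Now substitute $Z=\bar p(X)/p_*(X)$ into (6) and apply $\mathbb E_X$. By (1), $\mathbb E_X(1-Z)\ge0$, so the right side has expectation at most $8\int D_\eta(\bar w)\,d\nu$. Inequality (3) and $\lambda k=2k+L$ complete the proof. ∎

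## B Improper Setting Proofs

*Proof of Lemma 6.* The function $J(M)=\int q_M\,d\mu$ is continuous, and $J(0)=1$. If $a$ is a top unit eigenvector of $M$, then $J(M)\ge\|M\|^{1/2}\int|a^\top\phi|\,d\mu$. By linear independence, the last integral is bounded away from zero on the unit sphere. The feasible set of (4) is therefore compact. It contains small positive multiples of the identity, so a maximizer $M$ exists and is positive definite. The constraint is tight, since otherwise $M$ could be scaled up. Clearly $q\ge\bar p$.

For positive definite $M$, we have $\|\phi\|_2^2/q_M\le\|M^{-1}\|^{1/2}\|\phi\|_2$, which is integrable. By dominated convergence, $J$ is continuously differentiable near the maximizer, with gradient $G/2$, where

$$G=\int\frac{\phi\phi^\top}{q}\,d\mu\succ0 .$$

The Lagrange condition for $\log\det M$ gives $M^{-1}=\kappa G$ for some $\kappa>0$. Multiplying by $M$ and taking traces,

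$$d=\kappa\int\frac{q^2-\bar p^2}{q}\,d\mu\ge\kappa\int(q-\bar p)\,d\mu=\kappa\gamma .$$

Thus $\kappa\le k/\gamma$. For $f=a^\top\phi$, Cauchy–Schwarz gives

$$f(x)^2\le(a^\top M^{-1}a)\,\phi(x)^\top M\phi(x)\le\kappa\,(a^\top Ga)\,q(x)^2 .$$

Since $a^\top Ga=\int f^2/q\,d\mu<\infty$, the lemma follows. ∎

## C Efficient Implementation Proofs

*Proof of Lemma 8.* Let $v$ maximize $\sum_l\log v^\top a_l+\lambda\sum_j\log v(j)-\|v\|_1$ over the open orthant. This function is strictly concave and tends to $-\infty$ at the boundary and at infinity. Hence $v$ exists and satisfies

$$\sum_{l=1}^t\frac{a_l}{v^\top a_l}+\lambda\sum_{j=1}^k\frac{e_j}{v(j)}=\mathbf 1 , \tag{7}$$

where $e_j$ is the $j$-th coordinate vector. Put $N=t-1+\lambda k$. The inner product of (7) with $v$ gives $\|v\|_1=N+1$, so $\tilde w=v/(N+1)$. Likewise $\tilde w^{-i}=v^{-i}/N$, where $v^{-i}$ is the maximizer without $a_i$.

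**Stability.** Fix $i$, and set

$$\rho_l=\frac{(v^{-i})^\top a_l}{v^\top a_l},\qquad r_j=\frac{v^{-i}(j)}{v(j)},\qquad\theta_i=1-\rho_i .$$

Subtract the two stationarity conditions and take the inner product with $v-v^{-i}$. This gives

$$\theta_i=\sum_{l\ne i}\frac{(1-\rho_l)^2}{\rho_l}+\lambda\sum_j\frac{(1-r_j)^2}{r_j}. \tag{8}$$

Since $\theta_i<1$ and $\lambda\ge2$, every $j$ satisfies $(1-r_j)^2/r_j\le1/2$, so $r_j\in[1/2,2]$. Each $\rho_l$ is a weighted average of the $r_j$ and lies in the same interval. In particular, $0\le\theta_i\le1/2$.

Define

$$H=\sum_{l=1}^t\frac{a_la_l^\top}{(v^\top a_l)^2}+\lambda\sum_j\frac{e_je_j^\top}{v(j)^2},\qquad\sigma_i=\frac{a_i^\top H^{-1}a_i}{(v^\top a_i)^2}.$$

Then $\sum_i\sigma_i\le k$. By (8),

$$(v-v^{-i})^\top H(v-v^{-i})=\theta_i^2+\sum_{l\ne i}(1-\rho_l)^2+\lambda\sum_j(1-r_j)^2\le\theta_i^2+2\theta_i\le\tfrac52\theta_i .$$

As $\theta_i=(v-v^{-i})^\top a_i/v^\top a_i$, Cauchy–Schwarz gives $\theta_i^2\le\frac52\sigma_i\theta_i$. Therefore $\sum_i\theta_i\le\frac52k$.

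**Summation.** Let $y_i=w^\top a_i/((\tilde w^{-i})^\top a_i)$. The inner product of (7) with $Nw$ is

$$\sum_i(1-\theta_i)y_i+\frac{\lambda N}{N+1}\sum_j\frac{w(j)}{\tilde w(j)}=N .$$

We have $\lambda N/(N+1)\ge\lambda-1$. We also have $\theta_iy_i\le2\theta_i+\frac12(y_i-2)_+$, which means that $(1-\theta_i)y_i\ge\varphi(y_i)-2\theta_i$. The left side of the lemma is thus at most $N+5k$. ∎

*Proof of Theorem 9.* For $\eta\in[0,1/2]$ and $z>0$, define

$$\tilde g_\eta(z)=\frac{\varphi(1/z)-1}{1+\eta(\varphi(1/z)-1)} .$$

Extend the definition of $\psi_\eta$ to $\eta=0$. We first show that

$$\tilde g_\eta(z)\ge(1-z)+\tfrac7{16}\psi_\eta(z). \tag{9}$$

For $z\ge1/2$, we have $\tilde g_\eta(z)=(1-z)+\psi_\eta(z)$. For $z<1/2$, we have $\tilde g_\eta(z)=1/(2z+\eta)$, and so

$$\tilde g_\eta(z)-(1-z)=\frac{(1-\eta)(1-z)^2+z^2-\eta z(1-z)}{2z+\eta}.$$

The numerator is at least $(1-\eta-\eta^2/4)(1-z)^2\ge\frac78(1-\eta)(1-z)^2$. The denominator is at most $2(\eta+(1-\eta)z)$. This proves (9). Together with (1), it gives

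$$\mathbb E_X\,\tilde g_\eta(p_w/p_*)\ge\tfrac7{16}D_\eta(w), \tag{10}$$

where $D_0(w):=\mathcal E_2(p_w)$.

**Expected risk.** Apply Lemma 8 with $\lambda=2$, $w=w_*$ and $t=n+1$. Exchangeability gives $\mathbb E\,\mathbb E_X\,\tilde g_0(p_{\tilde w_n}/p_*)\le7k/(n+1)$. The first claim follows from (10).

**Deviations.** The proofs of Theorems 5 and 7 use the posterior means only through Lemma 3, so it suffices to prove that lemma for $\tilde w_t$. Set

$$R_t=\frac{p_*(X_t)}{p_{\tilde w_{t-1}}(X_t)},\qquad Y_t=1-\eta+\eta\varphi(R_t),\qquad b_t=\frac{(\lambda+5)k-(\lambda-1)S(\tilde w_t)}{t}.$$

Lemma 8 gives $\mathbb E[Y_t\mid\mathcal G_t]\le1+\eta b_t$. As before, $U=\prod_{t=m}^nY_te^{-\eta b_t}$ has expectation at most one. Since $1/Y_t=1-\eta\tilde g_\eta(1/R_t)$, inequality (10) shows the same for $V=\prod_{t=m}^nY_t^{-1}\exp(\frac7{16}\eta D_\eta(\tilde w_{t-1}))$. Using $\lambda+5\le\frac72\lambda$,

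$$\log\sqrt{UV}\ge\eta\Big(\frac{7n}{64}D_\eta(\bar w)+\frac\lambda8S(\bar w)-(\lambda+5)k\Big)\ge\frac{7\eta}{2}\Big(\frac{nD_\eta(\bar w)+\lambda S(\bar w)}{32}-\lambda k\Big).$$

By Cauchy–Schwarz and Jensen's inequality, $\mathbb E(\sqrt{UV})^{2/7}\le1$. This gives the inequality of Lemma 3. ∎

## D Lower Bound Proofs

*Proof of Theorem 10.* We treat the dimension term and the deviation terms with separate dictionaries. Each part of the theorem follows by choosing the dictionary with the larger bound.

**Dimension term.** Take the point masses on $\{1,\dots,k\}$. Let $h=\lfloor k/2\rfloor$ and $\epsilon=\sqrt{h/(8n)}\le1/4$. For $s\in\{\pm1\}^h$, let $P_s$ give the symbols $2j-1$ and $2j$ the masses $(1+\epsilon s_j)/(2h)$ and $(1-\epsilon s_j)/(2h)$. If $s$ and $s'$ differ in one coordinate, then

$$\mathrm{KL}(P_s^n\|P_{s'}^n)=\frac{n\epsilon}{h}\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4n\epsilon^2}{h}=\frac12 .$$

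By Pinsker's inequality, their total variation distance is at most $1/2$.

Given an estimate $q$, guess $s_j$ by the sign of $q(2j-1)-q(2j)$, breaking ties arbitrarily. For uniformly random $s$, each guess is wrong with probability at least $1/4$. Hence, for some $s$, the fraction of wrong guesses has mean at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7>\delta$. Each wrong guess contributes at least $\epsilon/h$ to $\|q-P_s\|_1$. On this event, Pinsker's inequality gives

$$\mathcal E_\alpha(q)\ge\mathrm{KL}(P_s\|q)\ge\frac12\Big(\frac\epsilon8\Big)^2\ge\frac{k}{3072\,n}.$$

**Deviation terms.** On $\{0,1,\dots,k\}$, let $p_j$ put mass $1-\epsilon$ on $0$ and mass $\epsilon$ on $j$, where now

$$\epsilon=\frac{\log(1/\delta)}{2n}\in\Big[\frac{3L}{8n},\frac12\Big].$$

Under every $p_j$, all samples equal $0$ with probability $(1-\epsilon)^n>e^{-2\epsilon n}=\delta$. Let $q$ be the estimate on this sample. Choose $j\ge1$ minimizing $q(j)$, and let $P=p_j$.

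If the estimator is proper, then $q(0)=1-\epsilon$ and $q(j)\le\epsilon/k$. Therefore $\mathcal E_\alpha(q)\ge\epsilon\,\ell_\alpha(k)$.

For a general estimator, put $z=q(j)/\epsilon$, so that $q(0)\le1-k\epsilon z$. The risk is infinite if $z=0$ or $q(0)=0$. Otherwise, applying $\ell_\alpha(y)\ge1-1/y$ at the symbol $0$ gives

$$\mathcal E_\alpha(q)\ge(1-\epsilon)-q(0)+\epsilon\,\ell_\alpha(1/z)\ge\epsilon\big(kz-1+\ell_\alpha(1/z)\big).$$

The last bracket has derivative $k-z^{-\alpha}$, so it is smallest at $z=k^{-1/\alpha}$. Since $k^{1-1/\alpha}\ge1$, we conclude that $\mathcal E_\alpha(q)\ge\epsilon\,\ell_\alpha(k^{1/\alpha})$. ∎

The computation for proper estimators is valid for every $\alpha\ge1$. With $\epsilon=1/(2n)$, the all-zero sample has probability at least $1/2$, which gives the bound $\ell_\alpha(k)/(4n)$ stated in Section 7.
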